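# Pivoting totally unimodular matrices into greedy form

Claude

*Autonomous unpublished manuscript*

**Abstract** The edge-path matrices of the multicut and multiflow problems in rooted trees are totally unimodular, and their rows and columns can be permuted into greedy form (Tamir, Top 16:114–125, 2008). We ask which totally unimodular matrices can be brought into greedy form when pivots and sign changes are also allowed. We show that this is possible if and only if the associated matroid has no $R_{10}$ minor, and that the transformation can then be found in polynomial time. This extends a basic property of depth-first search trees to all regular matroids without such a minor. Without total unimodularity the problem is NP-complete, even for $\{0,\pm1\}$ matrices.

**Keywords** Greedy matrices · Totally balanced matrices · Totally unimodular matrices · Rooted trees · Regular matroids

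**Mathematics Subject Classification** 90C27 · 05B35 · 05B20

## 1 Introduction

Let $A$ be a real matrix. A *pivot* on a nonzero entry $\varepsilon$ is the operation

$$\begin{pmatrix}\varepsilon & c\\ b & D\end{pmatrix}\longmapsto\begin{pmatrix}1/\varepsilon & c/\varepsilon\\ -b/\varepsilon & D-bc/\varepsilon\end{pmatrix},$$

which corresponds to a change of basis among the columns of $[I\ A]$. Two matrices are *equivalent* if one is obtained from the other by pivots, permutations of rows and columns, and multiplications of rows and columns by $-1$. A *minor* of $A$ is a submatrix of a matrix equivalent to $A$. A $\{0,1\}$ matrix is *greedy* if, with its rows and columns in the given order, it has no submatrix

$$\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$

For greedy $A$ and $u\ge0$, the packing problem $\max\{\mathbf 1^{\top}f: Af\le u,\ f\ge0\}$ and its dual covering problem are solved by the algorithm of Kolen (1982) and Hoffman et al. (1985).

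When $A$ is the incidence matrix of the edges of a directed tree versus a family of directed paths, these are the multiflow and multicut problems studied by Costa et al. (2003). Such a matrix is totally unimodular. If the tree is rooted, it can also be permuted into greedy form, and the subquadratic algorithms of Tamir (2008) rest on finding the permutations quickly. Tamir points out that the two properties are different: permutations do not suffice for all totally unimodular $\{0,1\}$ matrices. They already fail for directed trees. For those, however, pivots repair the failure. Add to the tree an edge joining the ends of each path, and pivot to a depth-first search tree of the resulting graph. After sign changes, the new matrix is that of a rooted tree.

This raises the question treated here, which to our knowledge has not been considered before. *Which totally unimodular matrices are equivalent to greedy matrices?*

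The closest earlier result is due to Camion (1968), who proved that every real matrix is equivalent to a nonnegative one. For totally unimodular matrices, Fonlupt and Raco (1984) gave a polynomial algorithm for this transformation, and Fukuda and Musitelli (2006) gave a faster one. The outcome is a balanced $\{0,1\}$ matrix, which in general cannot be permuted into greedy form.

We show that the only obstruction to the stronger normal form is the matrix

$$R=\begin{pmatrix}1&1&1&1&1\\1&1&1&0&0\\1&0&1&1&0\\1&0&0&1&1\\1&1&0&0&1\end{pmatrix},$$

which represents the matroid $R_{10}$ (see Schrijver 1986, Sect. 19.4). A totally unimodular matrix is equivalent to a greedy matrix if and only if it does not have $R$ as a minor, and in that case the transformation can be found in polynomial time. The proof uses the decomposition theorem of Seymour (1980). The main difficulty lies in the 3-sums, where bases chosen separately for the two parts need not fit together. We find a graphic part in which the search tree can be adapted to any greedy basis of the other part.

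Section 2 collects the known results that we use. In Sect. 3 we combine bases across a separation, and in Sect. 4 we prove the characterization. Section 5 gives a normal form for all totally unimodular matrices and shows that the problem for general matrices is NP-complete.

## 2 Greedy matrices and regular matroids

The *graph* of a matrix is the bipartite graph on its rows and columns whose edges are the nonzero entries. A *hole* is a chordless cycle of length at least 6. A $\{0,1\}$ matrix is *totally balanced* if its graph has no hole. The next result is from Hoffman et al. (1985); see also Lubiw (1987).

**Theorem 2.1** *A $\{0,1\}$ matrix can be permuted into a greedy matrix if and only if it is totally balanced. The permutations can be found in polynomial time.*

Signs are handled by a standard observation (cf. Camion 1965).

**Lemma 2.1** *If $A$ is totally unimodular and the length of every hole of its graph is divisible by 4, then $A$ becomes a $\{0,1\}$ matrix after some rows and columns are multiplied by $-1$.*

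*Proof* A chordless cycle of length $2k$ defines a $k\times k$ submatrix whose determinant has two nonzero terms. They must cancel, so the product of the entries on the cycle is $(-1)^k=1$. Every cycle is a sum modulo 2 of chordless cycles and therefore also has product 1. If we change signs so that the entries on a spanning forest are positive, all nonzero entries become positive. □

We follow the matroid terminology of Oxley (2011). A binary matroid $M$ is viewed as a family $E$ of vectors over $GF(2)$. We write $\langle X\rangle$ for the span of $X\subseteq E$, and $r$, $r^*$ for the rank functions of $M$ and its dual $M^*$. The cycle matroid $M(H)$ of a graph $H$ is given by the incidence vectors of its edges.

Given a basis $B$, the *support* $S(x)$ of an element $x$ is the subset of $B$ whose sum is $x$. In particular, $S(x)=\{x\}$ for $x\in B$. The *fundamental graph* of $B$ has node set $E$ and joins each $x\notin B$ to the elements of $S(x)$. We call $B$ a *greedy basis* if this graph has no hole. The basis $E\setminus B$ of $M^*$ has the same fundamental graph.

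For totally unimodular $A$, let $M(A)$ be the matroid of the columns of $[I\ A]$. It is the same over the reals and modulo 2, and the matroids arising in this way are the *regular* ones. The matrices equivalent to $A$ are totally unimodular, and their graphs are the fundamental graphs of $M(A)$. Their submatrices represent the minors of $M(A)$. Hence, by Theorem 2.1 and Lemma 2.1, $A$ is equivalent to a greedy matrix if and only if $M(A)$ has a greedy basis.

The first row and the first column of $R$ lie on no hole, so its graph has a single hole, of length 8. By Lemma 2.1, $R$ is a minor of a totally unimodular matrix $A$ if and only if $M(A)$ has a minor isomorphic to $R_{10}=M(R)$. The matroid $R_{10}$ is isomorphic to its dual, and its automorphism group is transitive on its elements (Seymour 1980).

For a partition $(X,Y)$ of $E$, put $L=\langle X\rangle\cap\langle Y\rangle$ and

$$\lambda(Y)=\dim L=r(X)+r(Y)-r(E)=r(Y)+r^*(Y)-|Y|. \tag{1}$$

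The function $\lambda$ is submodular and is the same for $M$ and $M^*$. The matroid is *connected* if $\lambda(Y)\ge\min\{1,|X|,|Y|\}$ for all partitions, and *3-connected* if $\lambda(Y)\ge\min\{2,|X|,|Y|\}$ for all partitions. If $M$ is 3-connected and $|E|\ge4$, then $M$ and $M^*$ are simple.

Let $\Delta$ consist of one new element for each nonzero vector of $L$. The *parts* $M_X$ and $M_Y$ are the binary matroids on $X\cup\Delta$ and $Y\cup\Delta$. No element of $\Delta$ is a loop or a coloop of either part. For $W\subseteq Y$ we have $\langle Y\rangle\cap\langle E\setminus W\rangle=L+\langle Y\setminus W\rangle$, and therefore

$$\lambda_{M_Y}(W)=\lambda_M(W). \tag{2}$$

The following facts are from Seymour (1980); see also Oxley (2011, Chaps. 7–9 and 13).

**Theorem 2.2** *Let $M$ be a regular matroid.*

(i) *If $M$ is 3-connected and has an $R_{10}$ minor, then $M\cong R_{10}$.*

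(ii) *If $M$ is 3-connected and is not graphic, cographic or isomorphic to $R_{10}$, then it has a partition $(X,Y)$ with $\lambda(Y)=2$ and $|X|,|Y|\ge6$.*

(iii) *Suppose that $\lambda(Y)=0$, or that $M$ is connected, $\lambda(Y)=1$ and $|X|,|Y|\ge2$. Then both parts are isomorphic to minors of $M$, and if $M$ has an $R_{10}$ minor, so does one of the parts.*

(iv) *If $M$ is 3-connected, $\lambda(Y)=2$ and $|X|,|Y|\ge4$, then both parts are isomorphic to minors of $M$.*

### 2.1 Pivoting to a rooted tree

The graphic case follows from two well-known facts.

**Lemma 2.2** *If $P$ is a path in a connected graph $H$, then $M(H)$ has a greedy basis containing the edges of $P$.*

*Proof* Run a depth-first search which starts at an end of $P$ and first follows $P$. Every edge outside the search tree joins a node to one of its ancestors (Tarjan 1972). The supports are thus directed paths of a rooted tree, and their incidence matrix is totally balanced (Frank 1977). Indeed, the two paths of a hole that contain its deepest tree edge would be nested on the tree edges of the hole, which is impossible. □

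## 3 Combining greedy bases

Let $(X,Y)$ be a partition of a binary matroid $M$ with $k=\lambda(Y)\le2$. Then $\Delta$ is $\emptyset$, $\{t_1\}$, or $\{t_1,t_2,t_3\}$ with $t_3=t_1+t_2$. Let $B_X$ and $B_Y$ be bases of the parts, with supports $S_X,S_Y$ and fundamental graphs $F_X,F_Y$. We call the bases *compatible* if $\Delta$ can be labeled so that:

(C1) For $i\le k$, the element $t_i$ belongs to exactly one of $B_X$ and $B_Y$.

(C2) If $k=2$, then $S_X(t_1)\cap S_X(t_2)=\emptyset$ and $S_Y(t_1)\cap S_Y(t_2)=\emptyset$.

When $k=2$, condition (C2) implies that $t_1$ and $t_2$ are nonadjacent in both graphs. It also implies that in both parts the support of $t_3$ is the union of those of $t_1$ and $t_2$, so $t_3$ belongs to neither basis.

For $i\le k$, let $X_i\subseteq X$ and $Y_i\subseteq Y$ be the sets of neighbors of $t_i$ outside $\Delta$ in $F_X$ and $F_Y$, respectively.

**Lemma 3.1** *If $B_X$ and $B_Y$ are compatible, then $B=(B_X\cup B_Y)\setminus\Delta$ is a basis of $M$. Its fundamental graph $F$ consists of $F_X-\Delta$, $F_Y-\Delta$ and all edges between $X_i$ and $Y_i$, $i\le k$. If $F$ has a hole, then $F_X$ or $F_Y$ has a hole, which can be taken of the same length when $k\le1$.*

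*Proof* Suppose that $t_i\in B_X$. By (C1) and (C2), $S_Y(t_i)$ contains no element of $\Delta$, so $S_Y(t_i)=Y_i\subseteq B$. The symmetric statement holds if $t_i\in B_Y$. Hence $B$ spans $M$, and it is a basis because $|B|=r(X)+r(Y)-k=r(E)$.

The support of $x\in X$ is obtained from $S_X(x)$ by replacing each $t_i$ in it by $Y_i$. No cancellation occurs, by (C2). Together with the symmetric statement for $Y$, this gives the description of $F$. It also shows that no edge of $F$ arises from both $i=1$ and $i=2$.

Let $C$ be a hole of $F$. We may assume that it meets both $X$ and $Y$. Let $K_i$ be the set of edges between $C\cap X_i$ and $C\cap Y_i$. These edges form a complete bipartite graph and all lie on $C$. Thus $K_i$ is empty, a single edge, or a path with two edges. The sets $K_i$ partition the edges of $C$ between $X$ and $Y$, whose number is even. There are therefore two cases.

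*Case 1: each nonempty $K_i$ has two edges.* Let $v_i$ be its middle node. We claim that the middle nodes constitute all of $C\cap X$ or all of $C\cap Y$. This is clear if only one $K_i$ is nonempty. Otherwise $K_1\cup K_2$ cuts $C$ into four segments, alternately in $X$ and $Y$, two of which are $\{v_1\}$ and $\{v_2\}$. If these were on opposite sides, they would be consecutive, and the edge $v_1v_2$ would belong to both $K_1$ and $K_2$. This proves the claim.

Say the middle nodes form $C\cap Y$. The two neighbors of $v_i$ on $C$ are exactly the nodes of $C\cap X_i$. Replacing each $v_i$ by $t_i$ gives a hole of $F_X$ of the same length.

*Case 2: $k=2$ and each $K_i$ is a single edge $x_iy_i$.* Now $C\cap X_i=\{x_i\}$ and $C\cap Y_i=\{y_i\}$. The rest of $C$ consists of an induced path $Q_X$ in $X$ from $x_1$ to $x_2$ and an induced path $Q_Y$ in $Y$ from $y_1$ to $y_2$.

Suppose first that $t_1$ and $t_2$ belong to the same basis, say $B_Y$. Then $y_1,y_2\notin B$, so $Q_Y$ has an odd number of nodes. The neighbors of $t_3$ are $t_1,t_2$ in $F_Y$, and the nodes of $X_1\cup X_2$ in $F_X$. If $Q_Y$ has at least three nodes, it forms a hole of $F_Y$ with $t_2,t_3,t_1$. If $Q_Y$ is a single node, then $Q_X$ forms a hole of $F_X$ with $t_3$.

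Suppose next that $t_1$ and $t_2$ belong to different bases. Then each of the two paths has exactly one end in $B$, and so has an even number of nodes. One of them, say $Q_X$, has at least four. Exchanging the indices if necessary, assume that $t_1\in B_X$. The neighbors of $t_3$ in $F_X$ are $t_1$ and the nodes of $X_2$. Hence $Q_X$ forms a hole of $F_X$ with $t_3,t_1$. □

For a greedy basis of one part, its half of (C2) can always be arranged.

**Lemma 3.2** *If $k=2$ and $B_X$ is greedy, then $\Delta$ can be labeled so that $S_X(t_1)\cap S_X(t_2)=\emptyset$.*

*Proof* The three vectors of $\Delta$ sum to zero, so each element of $B_X$ lies in none or two of their supports. Suppose that the supports intersect pairwise, and choose an element from each intersection. Each support then has at least two elements, so $\Delta\cap B_X=\emptyset$. The three chosen elements and $\Delta$ form a hole of length 6, a contradiction. □

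## 4 Transforming a totally unimodular matrix into greedy form

We have no control over the labeling in Lemma 3.2, or over which of $t_1,t_2$ belong to $B_X$. The next lemma supplies a part $M_Y$ that can accommodate all the possibilities. Decompositions with a graphic or cographic end part are known (Truemper 1992, Chap. 11). We give a proof because we need an additional property of paths.

**Lemma 4.1** *Let $M$ be a 3-connected regular matroid which has no $R_{10}$ minor and is neither graphic nor cographic, and let $e\in E$. After possibly replacing $M$ by $M^*$, there is a partition $(X,Y)$ with $e\in X$, $|X|\ge6$, $|Y|\ge5$ and $\lambda(Y)=2$, such that:*

(a) *$M_Y=M(H)$ for a connected graph $H$, in which $\Delta$ is a triangle.*

(b) *For every ordering $a,b,c$ of the nodes of this triangle, $H-\Delta$ contains a path from $a$ to $c$ through $b$.*

*Proof* By Theorem 2.2(ii) there is a partition $(X_0,Y_0)$ with $e\in X_0$, $\lambda(Y_0)=2$ and $|X_0|,|Y_0|\ge6$. Let $Y$ be an inclusionwise minimal subset of $Y_0$ with $|Y|\ge5$ and $\lambda(Y)\le2$, and let $X=E\setminus Y$. By 3-connectivity, $\lambda(Y)=2$. The choice of $Y$ is invariant under duality. By Theorem 2.2(iv), both $M_Y$ and $(M^*)_Y$ are regular and have no $R_{10}$ minor.

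We first show that, up to duality, $M_Y$ is graphic and the restriction $M|Y$ has no coloop.

Suppose that $|Y|=5$. By (1), $r(Y)+r^*(Y)=7$, so we may assume that $r(Y)\le3$. As $M$ is simple and binary, any four elements of $Y$ have rank 3, and $M|Y$ has no coloop. Being regular, $M_Y$ misses one of the seven nonzero vectors of $\langle Y\rangle$. The other six form $M(K_4)$, so $M_Y$ is graphic.

Suppose now that $|Y|\ge6$. A coloop $y$ of $M|Y$ or of $M^*|Y$ would give $\lambda(Y\setminus\{y\})\le2$, contrary to minimality. It remains to show that $M_Y$ or $(M^*)_Y$ is graphic.

Let $N$ be the simple matroid obtained from $M_Y$ by deleting the elements of $Y$ that are parallel to elements of $\Delta$. Given a partition $(Z_1,Z_2)$ of $N$, label it so that $|Z_1\cap\Delta|\ge2$, and put $W=Z_2\setminus\Delta$. Since $\Delta\subseteq\langle Z_1\rangle$, (2) gives

$$\lambda_M(W)=\dim(\langle W\rangle\cap\langle Z_1\rangle)\le\lambda_N(Z_2). \tag{3}$$

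If $\lambda_N(Z_2)\le1$, the 3-connectivity of $M$ yields $|W|\le\lambda_M(W)$. Then $W\subseteq\langle Z_1\rangle$ by (3), so $Z_2\subseteq\langle Z_1\rangle$ and $\lambda_N(Z_2)=r(Z_2)\ge\min\{2,|Z_2|\}$. Thus $N$ is 3-connected. If $\lambda_N(Z_2)=2$ and $|Z_1|,|Z_2|\ge6$, then $W$ is a proper subset of $Y$ with at least five elements, and (3) contradicts minimality. By Theorem 2.2(ii), $N$ is graphic or cographic. Adding parallel elements preserves either property, so the same is true of $M_Y$.

Assume that $M_Y$ is not graphic. Then $(M_Y)^*=M(G)$ for a connected nonplanar graph $G$, and $\Delta$ is a minimal edge cut of $G$. The edge set of each of the two components of $G-\Delta$ shares at most three nodes with the remaining edges. By (2) and duality, it has $\lambda\le2$ in $M$.

If both components had at most four edges, shrinking either one to a node would give a graph with at most seven edges, which is planar. The two shrunken nodes have degree 3. After reflecting one embedding if necessary, we could join the embeddings at these nodes to embed $G$, a contradiction. So one component has at least five edges. By minimality its edge set is $Y$, and the other component is a single node.

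In $M(G)$, the space $\langle\Delta\rangle\cap\langle Y\rangle$ therefore consists of the vectors of even weight supported on the neighbors of this single node. Its dimension is 2, so there are three distinct neighbors. Hence the part $(M(G))_Y$ is the cycle matroid of the large component with a triangle added on these neighbors.

We check that this part is $(M^*)_Y$. For a binary matroid whose ground set contains $Y$, let $\mathcal C$ be the space of zero-sum subsets of $Y$, and let $\mathcal D$ be the space of intersections with $Y$ of zero-sum subsets of the ground set. Summation identifies $\langle Y\rangle$ with $GF(2)^Y/\mathcal C$ and $L$ with $\mathcal D/\mathcal C$. So the pair $(\mathcal C,\mathcal D)$ determines the part containing $Y$. The zero-sum sets of the dual form the orthogonal complement, so the pair of the dual is $(\mathcal D^\perp,\mathcal C^\perp)$. Since $M$ and $M_Y$ have the same pair, so do $M^*$ and $M(G)$. Hence $(M^*)_Y$ is graphic, and we replace $M$ by $M^*$.

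In all cases we now have (a), and $M|Y$ has no coloop. The graph $H-\Delta$ is connected because $Y$ spans $\Delta$. Suppose that (b) fails for $a,b,c$. By Menger's theorem, some node $w\ne b$ meets every path of $H-\Delta$ from $b$ to $\{a,c\}$. Let $W$ be the set of edges of $Y$ with an end in the component of $H-\Delta-w$ containing $b$. In $H$, the set $W$ shares at most the nodes $b$ and $w$ with the remaining edges. By (2), $\lambda_M(W)\le1$, and hence $|W|\le1$. So $b$ has degree one in $H-\Delta$, and its edge is a coloop of $M|Y$, a contradiction. □

To make the recursion work, we prescribe the status of one element $e$. A *requirement* is either the condition $e\in B$, where $e$ is not a loop, or the condition $e\notin B$, where $e$ is not a coloop. When we pass to the dual, we reverse the requirement and complement the resulting basis. By (2), an element of $X$ is a loop or a coloop of $M_X$ exactly when it is one of $M$.

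The input of the following algorithm is a regular matroid $M$ with no $R_{10}$ minor, together with a requirement on $e$.

**The Greedy Basis Algorithm:**

*Step 1.* If $M$ is graphic or cographic, dualize if necessary so that $M=M(H)$ with $H$ connected. If $e\in B$ is required, let $P$ consist of $e$. Otherwise let $P$ be a path of $H-e$ joining the ends of $e$. Return the basis of Lemma 2.2.

*Step 2.* If $M$ is disconnected, take a partition with $\lambda(Y)=0$ and nonempty sides. If $M$ is connected but not 3-connected, take one with $\lambda(Y)=1$ and $|X|,|Y|\ge2$. In either case, name the sides so that $e\in X$, and recursively find a greedy basis $B_X$ meeting the requirement. Then recursively find a greedy basis $B_Y$, requiring when $\lambda(Y)=1$ that $t_1\in B_Y$ if and only if $t_1\notin B_X$. Return $(B_X\cup B_Y)\setminus\Delta$.

*Step 3.* Otherwise, dualize if necessary and take $X$, $Y$ and $H$ as in Lemma 4.1. Recursively find a greedy basis $B_X$ meeting the requirement. Label $\Delta$ as in Lemma 3.2, and name the nodes of the triangle so that $t_1=ab$ and $t_2=bc$.

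*Step 4.* Find a path of $H-\Delta$ from $a$ to $c$ through $b$. Let $P_1$ and $P_2$ be its sections from $a$ to $b$ and from $b$ to $c$. For $i=1,2$, replace $P_i$ by the edge $t_i$ if $t_i\notin B_X$. Extend the path $P_1\cup P_2$ to a greedy basis $B_Y$ by Lemma 2.2. Return $(B_X\cup B_Y)\setminus\Delta$.

**Theorem 4.1** *A regular matroid with no $R_{10}$ minor has a greedy basis meeting any given requirement. Given a binary representation, such a basis can be found in polynomial time.*

*Proof* By Theorem 2.2(iii) and (iv), the recursive calls are made on matroids isomorphic to minors of $M$ or $M^*$. They have fewer elements than $M$; in Step 3 this follows from $|Y|\ge5$. We may therefore use induction.

Step 1 is correct by Lemma 2.2, and the two bases in Step 2 are compatible. In Step 4, an edge of $\Delta$ outside $P_1\cup P_2$ closes a cycle with this path and so is not in $B_Y$. This gives (C1). Moreover $S_Y(t_i)=P_i$, so (C2) holds for $B_Y$, while it holds for $B_X$ by the choice of labels. By Lemma 3.1, the returned set is a greedy basis. It agrees with $B_X$ on $e$.

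Graphic matroids can be recognized and realized in polynomial time (Tutte 1960). The submodular function $\lambda$ can be minimized in polynomial time over the sets lying between two given sets (Grötschel et al. 1981). By trying all choices of at most six prescribed elements on each side, we find the partitions of Step 2 and the partition $(X_0,Y_0)$ in Lemma 4.1. To find a minimal $Y$, start with $Y_0$ and repeatedly try all choices of five elements to keep and one to discard. The path in Step 4 is found by a flow computation.

The sizes of the two parts in Step 2 either sum to $|E|$, or are at least 3 and sum to $|E|+2$. Steps 3 and 4 make only one recursive call. By induction there are at most $|E|^3$ calls in total. □

We turn to the converse.

**Lemma 4.2** *A regular matroid with an $R_{10}$ minor has no greedy basis.*

*Proof* First consider $R_{10}$ itself. The columns of $[I\ R]$ are distinct and have odd weight, and the same holds for $[I\ R^{\top}]$. So every circuit and every cocircuit has 4 or 6 elements. Suppose that $R_{10}$ is represented by $[I\ A]$ with $A$ greedy. The first row of $A$ has at least three 1's. Since $A$ is greedy, the corresponding columns are nested, and they are distinct because $R_{10}$ is simple. They give circuits of three different sizes, a contradiction.

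Now let $M$ be a smallest counterexample, with greedy basis $B$ and fundamental graph $F$. By Theorem 2.2(i), $M$ is not 3-connected. Take a partition as in Step 2. By Theorem 2.2(iii), it suffices to show that both parts have greedy bases. If $\lambda(Y)=0$, then $B\cap X$ and $B\cap Y$ are such bases.

If $\lambda(Y)=1$, then $|B|=r(X)+r(Y)-1$, so we may assume that $|B\cap X|=r(X)$ and $|B\cap Y|=r(Y)-1$. Then $t_1\in\langle B\cap X\rangle$, and the independence of $B$ gives $t_1\notin\langle B\cap Y\rangle$. Thus $B_X=B\cap X$ and $B_Y=(B\cap Y)\cup\{t_1\}$ are compatible bases. Since $t_1$ is not a loop or a coloop of either part, there are $x\in X_1$ and $y\in Y_1$. By Lemma 3.1, the subgraphs of $F$ induced by $X\cup\{y\}$ and $Y\cup\{x\}$ are isomorphic to $F_X$ and $F_Y$. Hence both bases are greedy. □

We can now state the answer to our question in terms of matrices.

**Theorem 4.2** *For a real matrix $A$, the following are equivalent.*

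(a) *$A$ is totally unimodular and is equivalent to a greedy matrix.*

(b) *$A$ is totally unimodular and does not have $R$ as a minor.*

(c) *Every minor of $A$ is equivalent to a greedy matrix.*

*Given a totally unimodular matrix, one can decide in polynomial time whether these conditions hold and, if so, find the transformation into greedy form.*

*Proof* Lemma 4.2 shows that (a) implies (b). Condition (b) passes to minors, so it implies (c) by Theorem 4.1.

Assume (c). Considering $1\times1$ minors, we see that all matrices equivalent to $A$ have entries in $\{0,\pm1\}$. The determinant of a nonsingular submatrix of $A$ is, up to sign, the product of the pivot elements used in its Gaussian elimination. It therefore equals $\pm1$, and (a) follows.

For the last statement, run the algorithm on $M(A)$ and stop if a matroid isomorphic to $R_{10}$ is encountered. By Theorem 2.2, this happens exactly when $M(A)$ has an $R_{10}$ minor. Otherwise, pivot to the returned basis and apply Lemma 2.1 and Theorem 2.1. □

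In particular, $R_{10}$ never occurs in Seymour's decomposition of a matrix that is both totally unimodular and totally balanced. All the building blocks of such a matrix are equivalent to edge-path matrices of rooted trees or to their transposes.

## 5 Related problems

### 5.1 Totally unimodular matrices containing $R$

For a totally unimodular matrix, the theorem of Camion (1968) eliminates the holes of length $6,10,14,\dots$. Our construction eliminates all lengths but one, and $R$ shows that this length cannot be eliminated as well.

**Theorem 5.1** *Every totally unimodular matrix is equivalent to a $\{0,1\}$ matrix whose graph has no holes of length other than 8. Such a matrix can be found in polynomial time.*

*Proof* Extend the algorithm as follows. On input $R_{10}$, return a basis that meets the requirement and whose fundamental graph is the graph of $R$. Such a basis exists because the automorphism group is transitive. By Theorem 2.2(i), Steps 3 and 4 are applied only to matroids with no $R_{10}$ minor, so they return greedy bases. By Lemma 3.1, Step 2 creates no new hole lengths. Finally, apply Lemma 2.1. □

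### 5.2 Matrices that are not totally unimodular

Without total unimodularity, no $\{0,1\}$ minor is an obstruction, not even $R$.

**Theorem 5.2** *Every $\{0,1\}$ matrix $D=(d_{ij})$ is a minor of a greedy matrix.*

*Proof* Let $D$ have $q$ columns. Take variables $y_1,\dots,y_{q+1}$, and a variable $v_{ij}$ whenever $d_{ij}=1$. Let $A$ be the coefficient matrix, in these variables, of the linear forms

$$x_j=y_1+\dots+y_j\quad(j\le q+1),\qquad w_{ij}=x_j+v_{ij}\quad(d_{ij}=1),\qquad z_i=x_{q+1}+\sum_{j:\,d_{ij}=1}v_{ij}.$$

The column $v_{ij}$ has 1's only in the rows $w_{ij}$ and $z_i$. These rows are nested, so the column lies on no hole. On the remaining columns all rows are nested. Hence $A$ is totally balanced.

The forms $x_j,w_{ij}$ depend on the variables through a unit triangular matrix, so pivots and sign changes make them the new variables. Then $z_i=x_{q+1}+\sum_{j:\,d_{ij}=1}(w_{ij}-x_j)$, and the submatrix with rows $z_i$ and columns $x_1,\dots,x_q$ is $-D$. □

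**Theorem 5.3** *It is NP-complete to decide whether a given $\{0,\pm1\}$ matrix is equivalent to a greedy matrix.*

*Proof* An equivalent matrix is specified by a real basis among the columns of $[I\ A]$, together with signs and permutations. So the problem is in NP.

We reduce from the Hamiltonian path problem (Garey and Johnson 1979). Let $G$ be a connected simple graph with $n$ nodes, and associate a unit vector with each node. For each pair $p$ of nodes, let $g_p$ be the difference of their unit vectors, in either order. If $p$ is an edge, take the vector $g_p$. If it is not, take three new unit vectors $x_{p1},x_{p2},x_{p3}$ together with

$$y_{pi}=g_p+x_{pi}\quad(i=1,2,3),\qquad z_p=g_p+x_{p1}+x_{p2}+x_{p3}.$$

A spanning tree of $G$ and all the $x_{pi}$ form a basis of this family. The coordinates of the other vectors form a $\{0,\pm1\}$ matrix $A$.

Suppose that $G$ has a Hamiltonian path $P$, and use it as the spanning tree. Negating $g_p$, together with the $x_{pi}$ if they exist, only changes the signs of vectors in the family. So we may assume that all $g_p$ are oriented along $P$, and we obtain a $\{0,1\}$ matrix. The row $x_{pi}$ has 1's only in the nested columns $y_{pi}$ and $z_p$, so it lies on no hole. On the remaining rows, each column is a subpath of $P$. The matrix is therefore totally balanced.

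Conversely, suppose that a basis $B$ gives a greedy matrix $A'$ after sign changes and permutations. Fix a nonedge $p$. Its seven vectors span a space of dimension 4, and no other vector involves its three new coordinates. Hence $B$ contains three or four of them. The linear dependencies among the seven vectors, listed in the order $x,y,z$, have coefficients

$$(\alpha_2+\alpha_3,\ \alpha_1+\alpha_3,\ \alpha_1+\alpha_2,\ \alpha_1,\ \alpha_2,\ \alpha_3,\ -\alpha_1-\alpha_2-\alpha_3),\qquad \alpha\in\mathbb R^3.$$

These seven linear forms are nonzero and pairwise nonproportional.

If $B$ contains four of the vectors, a $4\times3$ submatrix $D$ of $A'$ expresses the other three in terms of them. Take the coefficients of those three as coordinates on the space of dependencies. Up to sign, the seven forms become the three unit vectors and the rows of $D$. So the rows of $D$ are the four $\{0,1\}$ vectors with at least two 1's, and $D$ contains a hole of length 6, a contradiction.

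Thus $B$ contains exactly three vectors for each nonedge, and its other $n-1$ vectors form a spanning tree $P$ of $G$. For a nonedge $p$, the three basic vectors are independent on the new coordinates, so together with $g_p$ they span the space of dimension 4. One of the other four vectors has a nonzero coefficient on $g_p$. On the rows of $P$, its column is the incidence vector of the tree path joining the pair $p$. Each edge of $G$ outside $P$ has such a column too.

If some node had three neighbors in $P$, the three pairs of these neighbors would give a hole of length 6. Hence $P$ is a Hamiltonian path. □

### 5.3 Open problems

We have not tried to optimize the running time in Theorem 4.1. For graphs a greedy basis is found by a single search, and it would be interesting to have a comparably direct procedure that avoids the decomposition theorem. We also do not know the complexity of the problem in Theorem 5.3 for balanced $\{0,1\}$ matrices.

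Finally, pivots and sign changes alter the objective function and the bounds of a linear program. Our results concern the constraint matrix, and do not imply that Kolen's algorithm solves a prescribed program. It remains open which packing problems, even on directed trees, can be transformed as a whole into packing problems solved by that algorithm.

## References

Camion P (1965) Characterization of totally unimodular matrices. Proc Am Math Soc 16:1068–1073

Camion P (1968) Modules unimodulaires. J Comb Theory 4:301–362

Costa M-C, Létocart L, Roupin F (2003) A greedy algorithm for multicut and integral multiflow in rooted trees. Oper Res Lett 31:21–27

Fonlupt J, Raco M (1984) Orientation of matrices. Math Program Study 22:86–98

Frank A (1977) On a class of balanced hypergraphs. Discrete Math 20:11–20

Fukuda K, Musitelli A (2006) New polynomial-time algorithms for Camion bases. Discrete Math 306:3302–3306

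Garey MR, Johnson DS (1979) Computers and intractability. Freeman, San Francisco

Grötschel M, Lovász L, Schrijver A (1981) The ellipsoid method and its consequences in combinatorial optimization. Combinatorica 1:169–197

Hoffman AJ, Kolen A, Sakarovitch M (1985) Totally-balanced and greedy matrices. SIAM J Algebraic Discrete Methods 6:721–730

Kolen A (1982) Location problems on trees and in the rectilinear plane. PhD dissertation, Mathematisch Centrum, Amsterdam

Lubiw A (1987) Doubly lexical orderings of matrices. SIAM J Comput 16:854–879

Oxley J (2011) Matroid theory, 2nd edn. Oxford University Press, Oxford

Schrijver A (1986) Theory of linear and integer programming. Wiley, Chichester

Seymour PD (1980) Decomposition of regular matroids. J Comb Theory Ser B 28:305–359

Tamir A (2008) Improved algorithms for the multicut and multiflow problems in rooted trees. Top 16:114–125

Tarjan RE (1972) Depth-first search and linear graph algorithms. SIAM J Comput 1:146–160

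Truemper K (1992) Matroid decomposition. Academic Press, Boston

Tutte WT (1960) An algorithm for determining whether a given binary matroid is graphic. Proc Am Math Soc 11:905–917
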